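# Submodular k-clustering from a lightest spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof that every nonnegative symmetric submodular function has a Gomory-Hu tree, and that removing the $k-1$ lightest edges of any such tree gives a $k$-clustering within a factor $2(1-1/k)$ of optimal. The tree is simply a spanning tree of least total weight. One comparison with a tree of ordered minimum cuts shows that it has the required property. We also recover the construction by $n-1$ minimizations, and obtain the guarantee for recursive bisection from the pigeonhole principle.

Many clustering criteria charge each cluster the value of a submodular function. Examples are the weight of the edges leaving the cluster, the number of features it uses, and its description length. Narasimhan and Bilmes [11] treat such criteria together. Their main approximation theorem (Proposition 9 of [11]) extends the $k$-cut bound of Saran and Vazirani [14] to symmetric submodular functions: cutting a Gomory-Hu tree at its $k-1$ lightest edges costs at most $2(1-1/k)$ times the optimum. They also use the tree to show that recursive bisection is a factor 2 approximation for increasing submodular functions.

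Most of the work behind this theorem lies in showing that the tree exists. The usual proofs assemble it one cut at a time, and must keep each new cut compatible with the earlier ones. They do so either by contracting parts of the ground set [7, 11], or by uncrossing the new cut against the earlier cuts in turn [8, 4].

In this paper, we avoid that process. Any numbering of the ground set determines a family of minimum cuts that can be chosen independently of each other, and that already form a tree. For graphs, this tree is due to Kolmogorov [10]. Our contribution is to observe that comparing it with a lightest spanning tree proves the Gomory-Hu theorem in a few lines. The whole proof of the approximation theorem, existence of the tree included, consists of Lemma 2, Proposition 3 and Theorem 5. We rely on outside results only for running times.

## 1 Background and Notation

Throughout, $S$ is a set of $n$ elements and $2\le k\le n$. A *$k$-partition* divides $S$ into $k$ nonempty sets, called clusters. A set $X$ *splits* a set $Y$ if both $Y\cap X$ and $Y\setminus X$ are nonempty. Edges are two-element sets, so $X$ splits an edge when it contains exactly one end.

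A function $F:2^S\to\mathbb R$ is *submodular* if
$$F(X\cap Y)+F(X\cup Y)\le F(X)+F(Y)\qquad\text{for all }X,Y\subseteq S.$$
It is *symmetric* if $F(X)=F(S\setminus X)$ for all $X$, and *increasing* if $F(X)\le F(Y)$ whenever $X\subseteq Y$. Dropping the first term above shows that a nonnegative submodular function is *subadditive*: its value on a union is at most the sum of its values on the pieces.

**Problem 1** (Submodular clustering)**.** *Given a nonnegative submodular function $F$, find a $k$-partition $\{A_1,\dots,A_k\}$ with $\sum_i F(A_i)$ as small as possible.*

We use the letter $f$ for symmetric submodular functions. These satisfy $2f(X)=f(X)+f(S\setminus X)\ge 2f(S)$, so the normalization $f(S)=0$ used in [11] is a special case of nonnegativity.

Running times refer to a value oracle. We use the facts that a submodular function can be minimized in polynomial time [15], and that a symmetric one can be minimized over the nonempty proper subsets with $O(n^3)$ oracle calls [13].

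## 2 Lightest Trees and Approximations

Fix a symmetric submodular function $f$, and let $T$ be any tree with vertex set $S$. The *sides* of an edge $e$ are the vertex sets of the two components of $T-e$. The *weight* $w(e)$ is the common value of $f$ on these two sets. Thus the weight of an edge depends on the tree that contains it.

**Definition 1.** *$T$ is a Gomory-Hu tree for $f$ if $w(e)\le f(X)$ whenever a set $X$ splits an edge $e$ of $T$.*

This is equivalent to the *path property* used in [11]: for distinct $a,b$, the sides of a lightest edge on the path from $a$ to $b$ minimize $f$ among the sets that split $\{a,b\}$. Indeed, those sides split $\{a,b\}$, and every set that splits $\{a,b\}$ splits some edge of the path. Conversely, Definition 1 is the path property for adjacent $a$ and $b$.

Gomory and Hu [7] constructed such trees for graph cuts, and Goemans and Ramakrishnan [6] noted the extension to symmetric submodular functions. Gusfield [8] replaced contraction by uncrossing. Diestel, Hundertmark and Lemanczyk [5] deduced existence from a general theorem on profiles of separations.

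The argument closest to ours is the recent non-algorithmic proof for graphs by DeVos, Rogers and Wesolek [4], who also minimize a total weight. They take a minimum basis of the cut space over $\mathbb F_2$ with a largest uncrossed subfamily. They then use linear algebra to decide how to uncross one more cut, repeat this while checking that no new crossings arise, and finally convert the uncrossed basis into a tree. We minimize over trees directly, and so need none of these steps.

For graphs, it is known that the Gomory-Hu trees are exactly the trees of least total weight; see Hu [9] and Theorem 1.2 of [4]. What we offer as new is the direct proof that a lightest tree is a Gomory-Hu tree.

### 2.1 Existence of a Gomory-Hu tree

The following lemma is Kolmogorov's ordered-cuts tree ([10], Corollary 6), stated for symmetric submodular functions. He builds the tree by inserting one vertex at a time. We obtain it all at once, by the standard device of taking smallest minimizers.

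**Lemma 2.** *Number the elements of $S$ as $1,\dots,n$ in any way, and for $v\ge2$ let*
$$c(v)=\min\{f(X): \text{the least element of }X\text{ is }v\}.$$
*Then some tree on $S$ has edge weights $c(2),\dots,c(n)$.*

*Proof.* Let $X_1=S$. For $v\ge2$, let $X_v$ be a set with fewest elements among those attaining the minimum $c(v)$.

We claim that $X_u$ does not split $X_v$ when $2\le u<v$. Let $Z$ be whichever of $X_u$ and $S\setminus X_u$ contains $v$. The set $Z\cup X_v$ agrees with $Z$ on $\{1,\dots,u\}$, so either it or its complement has least element $u$. Hence $f(Z\cup X_v)\ge c(u)=f(Z)$, and submodularity gives
$$f(Z\cap X_v)\le f(X_v).$$
Since $Z\cap X_v$ has least element $v$, the choice of $X_v$ forces $X_v\subseteq Z$. This proves the claim.

For $v\ge2$, let $p(v)$ be the largest $u<v$ with $v\in X_u$. The edges $e_v=\{v,p(v)\}$ form a tree on $S$. For $u\ge2$, the set $X_u$ splits $e_u$, and it splits no other edge $e_v$:

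- If $u\le p(v)$, then both ends of $e_v$ lie in $X_{p(v)}$, which $X_u$ does not split.
- If $u>p(v)$ and $u\ne v$, then neither end lies in $X_u$, because $\min X_u=u$ and $p(v)$ was chosen largest.

So $X_u$ is a side of $e_u$, and $e_u$ has weight $c(u)$. □

**Proposition 3.** *Among all trees on $S$, any tree $T$ of least total weight is a Gomory-Hu tree for $f$.*

*Proof.* Let $\{a,b\}$ be an edge of $T$. Root $T$ at $a$, and number $S$ so that $a=1$, $b=2$, and parents precede their children. For $v\ge 2$, let $D_v$ consist of $v$ and its descendants. The edge from $v$ to its parent has weight $f(D_v)$. As $v$ is the least element of $D_v$,
$$f(D_v)\ge c(v)\qquad(2\le v\le n).$$
None of these inequalities is strict, since otherwise the tree of Lemma 2 would be lighter than $T$. In particular,
$$w(\{a,b\})=f(D_2)=c(2)=\min\{f(X): b\in X,\ a\notin X\}.$$
By symmetry, this is the minimum of $f$ over all sets that split $\{a,b\}$. □

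There are only finitely many trees on $S$, so a Gomory-Hu tree exists.

### 2.2 Computing the tree with n − 1 minimizations

This subsection is needed only for the running time. Once the tree is known to exist, we can recover its cuts in any order, provided that ties are broken consistently. Perturbing to remove ties is standard (see, for example, [12]), as is querying a pair that has not yet been separated [3, 4].

Write $S=\{1,\dots,n\}$, and let $g(X)$ be the sum of $2^v$ over those $v\ge2$ for which $X$ splits $\{1,v\}$. This is the cut function of a weighted star, so it is symmetric and submodular. It takes distinct values on distinct 2-partitions. Put $h=f+\varepsilon g$, where $\varepsilon>0$ is so small that $h$ compares sets first by $f$ and then by $g$.

> $\mathcal X\leftarrow\emptyset$;
>
> **while** some pair $\{a,b\}$ is split by no member of $\mathcal X$ **do**
>
> &emsp;add to $\mathcal X$ the set $X$ that minimizes $h(X)$ subject to $a\in X$, $b\notin X$;
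>
> **end**
>
> **return** the graph on $S$ whose edges are the pairs split by exactly one member of $\mathcal X$;

Algorithm 1: Recovering a Gomory-Hu tree

**Corollary 4.** *Algorithm 1 returns a Gomory-Hu tree for $f$ after $n-1$ minimizations, and can be run in polynomial time.*

*Proof.* By Proposition 3, $h$ has a Gomory-Hu tree $T$. By the choice of $\varepsilon$, it is also one for $f$. Each minimizer in the loop is unique, so by the path property it is a side of an edge of $T$. That edge is new, because the minimizer splits a pair that no earlier set splits.

When the loop ends, every edge of $T$ has been found, since an edge is not split by the sides of any other edge. Hence there are $n-1$ iterations. The number of members of $\mathcal X$ that split a pair is then the distance between its elements in $T$, so the output is $T$.

Each step minimizes the submodular function $Y\mapsto h(Y\cup\{a\})$ over $Y\subseteq S\setminus\{a,b\}$. For integer-valued $f$ we may take $\varepsilon=2^{-n-1}$.

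In general, $\varepsilon$ need not be known. By submodularity, the minimizers of $f$ subject to $a\in X$, $b\notin X$ are closed under intersection and union. The minimizer of $h$ is the smallest of them if it omits the element $1$, and the largest otherwise. We find these two candidates by testing, for each element, whether excluding it or including it raises the minimum of $f$. We then keep the one with the smaller value of $g$. □

### 2.3 From the tree to approximate k-partitions

We now compare both the output and the optimum with the weight of the deleted edges, following the outline of [14, 16, 11]. For the lower bound, the proofs in [16, 11, 1] first build an auxiliary tree on the optimal clusters or on representatives of them. It is enough to root $T$ itself.

**Theorem 5.** *Every nonnegative symmetric submodular function $f$ has a Gomory-Hu tree, and one can be found in polynomial time. Let $T$ be any such tree, and let $B_1,\dots,B_k$ be the components left by deleting a set $\mathcal L$ of $k-1$ lightest edges. Then every $k$-partition $\{A_1,\dots,A_k\}$ satisfies*
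$$\sum_{i=1}^k f(B_i)\ \le\ 2\sum_{e\in\mathcal L}w(e)\ \le\ 2\Big(1-\frac1k\Big)\sum_{i=1}^k f(A_i).$$

*Proof.* The first sentence is Proposition 3 and Corollary 4.

Each edge of $\mathcal L$ that meets $B_i$ has one side disjoint from $B_i$, and the union of these sides is $S\setminus B_i$. By symmetry and subadditivity, $f(B_i)$ is at most the total weight of these edges. Every edge of $\mathcal L$ meets two of the $B_i$, so summing gives the first inequality.

For the second, let $A_k$ be a cluster with the largest value of $f$, and root $T$ in $A_k$. For $i<k$, choose an element of $A_i$ nearest to the root, and let $e_i$ be the edge to its parent. The parent lies outside $A_i$, so $w(e_i)\le f(A_i)$. These $k-1$ edges are distinct, because their lower ends are. Therefore
$$\sum_{e\in\mathcal L}w(e)\le\sum_{i=1}^{k-1}w(e_i)\le\sum_{i=1}^{k-1}f(A_i)\le\Big(1-\frac1k\Big)\sum_{i=1}^k f(A_i).\qquad\square$$

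For $k=2$ the factor is 1, and the clustering is optimal.

## 3 Recursive Bisection by Counting

Now let $F$ be any submodular function, and use
$$f(X)=F(X)+F(S\setminus X)-F(S)$$
to weight the edges of trees. The second algorithm of [11] repeatedly makes the cheapest available split. Each split can be found with Queyranne's algorithm [13], since the expression minimized below is symmetric and submodular on the subsets of $Q$.

> $P_1\leftarrow\{S\}$;
>
> **for** $i\leftarrow1,\dots,k-1$ **do**
>
> &emsp;choose $Q\in P_i$ and $\emptyset\ne Y\subsetneq Q$ to minimize $F(Y)+F(Q\setminus Y)-F(Q)$, and call this value $\delta_i$;
>
> &emsp;form $P_{i+1}$ from $P_i$ by replacing $Q$ with $Y$ and $Q\setminus Y$;
>
> **end**
>
> **return** $P_k=\{B_1,\dots,B_k\}$;

Algorithm 2: Recursive bisection

The increments telescope to $\sum_iF(B_i)=F(S)+\sum_{i<k}\delta_i$.

Zhao, Nagamochi and Ibaraki [17] proved the factor $2(1-1/k)$ for this algorithm, both for symmetric and for increasing functions, by induction on the number of clusters. The results below are essentially theirs, and the submodular estimate in the next proof appears in both [17] and [11]. Our change is to bound each step separately, which removes the induction.

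**Lemma 6.** *Let $1\le i<k$. Suppose that there are $i+1$ elements of $S$, every pair of which is split by one of the sets $X_1,\dots,X_i$. Then $\delta_i\le\max_j f(X_j)$.*

*Proof.* Since $P_i$ has $i$ clusters, two of the elements share a cluster $Q$. So some $X=X_j$ splits $Q$. Add the inequalities
$$F(Q\cap X)+F(Q\cup X)\le F(Q)+F(X),$$
$$F(Q\setminus X)+F(S)\le F(Q\cup X)+F(S\setminus X).$$
This gives $\delta_i\le F(Q\cap X)+F(Q\setminus X)-F(Q)\le f(X)$. □

For example, take one side of each of the $i$ lightest edges of a tree on $S$, and one element from each component left by deleting those edges. The lemma shows that $\delta_i$ is at most the $i$th smallest edge weight. Summing over $i$ gives Corollary 12 of [11], for every tree on $S$. The approximation guarantee itself needs no tree.

**Proposition 7.** *Let $F$ be a nonnegative submodular function that is increasing or symmetric, or let $F$ be a sum of such functions. Then the output of Algorithm 2 satisfies, for every $k$-partition $\{A_1,\dots,A_k\}$,*
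$$\sum_{i=1}^kF(B_i)\le2\Big(1-\frac1k\Big)\sum_{i=1}^kF(A_i).$$

*Proof.* Put $M=\sum_iF(A_i)$ and $N=\sum_if(A_i)$, and number the clusters so that $f(A_1)\le\dots\le f(A_k)$. Apply Lemma 6 to the sets $A_1,\dots,A_i$, with one element from each of $A_1,\dots,A_{i+1}$. It gives $\delta_i\le f(A_i)$, and hence $\sum_{i<k}\delta_i\le(1-1/k)N$. It remains to show that
$$F(S)+\Big(1-\frac1k\Big)N\le2\Big(1-\frac1k\Big)M.$$
This inequality is linear in $F$ and does not depend on the numbering, so we may treat the two kinds of function separately.

If $F$ is symmetric, then $N=2M-kF(S)$. The left side is then $2(1-1/k)M-(k-2)F(S)$, and $F(S)\ge0$.

If $F$ is increasing, then $f(A_i)\le F(A_i)$, so $N\le M$. By subadditivity, $F(S)+f(A_i)=F(A_i)+F(S\setminus A_i)\le M$, and averaging over $i$ gives $F(S)+N/k\le M$. Adding $(1-2/k)N\le(1-2/k)M$ finishes the proof. □

This contains the factor 2 bound in Corollary 13 of [11]. For increasing functions, Chandrasekaran and Wang [2] obtain the better factor $4/3$ with a different algorithm.

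## 4 Conclusions

We have proved the $2(1-1/k)$ guarantee of Narasimhan and Bilmes for every nonnegative symmetric submodular function and every Gomory-Hu tree. Existence of the tree takes one application of the submodular inequality and one comparison of total weights. The guarantee then follows from subadditivity and a choice of root. The efficient construction is a consequence of existence, and recursive bisection can be analyzed by counting clusters.
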